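\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theo}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\VI}{V^{\mathrm I}}
\newcommand{\VII}{V^{\mathrm{II}}}
\DeclareMathOperator{\gap}{gap}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\title{Zero-Sum Switching Games under Any Number of Regimes:\\ The Two-Regime Isaacs Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
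\maketitle

\begin{abstract}
We study discounted zero-sum switching games for Lipschitz diffusions, with finitely many regimes and constant positive switching costs obeying the strict triangle inequality. The value is usually obtained by excluding loops of switches with zero net cost, which rules out players with equal costs. Under a growth assumption, we prove that the game has a value for all costs and all regime-independent additions to the profit if and only if every $2\times2$ submatrix of its Hamiltonian matrix has a saddle point. More generally, whatever the number of regimes, the upper and lower values differ by at most $3g/r$, where $g$ is the supremum of the $2\times2$ duality gaps and $r$ is the discount rate. The best constant is $1$ for two regimes and $2$ for three. For geometric Brownian motion with power profit and common volatility, the condition can be read from the matrix of no-switching payoffs. When it holds, there is an equilibrium that follows better replies in this matrix and visits no pair of regimes twice, and the value is given by a finite recursion of explicit max--min formulas. With regime-dependent volatility, this matrix still decides whether a value exists for all costs when there are two regimes, but not when there are three.
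\end{abstract}

\noindent\textbf{Keywords:} differential game, optimal switching, Isaacs condition, free loops, quasi-variational inequalities, viscosity solutions.

\noindent\textbf{AMS Classification:} 91A15; 49N70; 49L25; 60G40.

\section{Introduction}

In a zero-sum switching game, two opponents steer a diffusion by choosing among finitely many regimes, and each change of regime is paid for by a transfer to the other side. A switch can provoke an immediate answer, which can provoke another. Whether the game has a value, and whether it can be solved explicitly, depends on whether these exchanges come to an end.

The standard way to end them is a hypothesis on the costs: no loop of switches may have zero net cost. Conditions of this type underlie the work of Yong \cite{Y}, Ishii and Koike \cite{IK}, Tang and Hou \cite{TH}, Djehiche, Hamad\`ene, Morlais and Zhao \cite{DHMZ}, Hamad\`ene, Martyr and Moriarty \cite{HMM}, and El Asri and Mazid \cite{EM}. They fail whenever the two players have the same costs. A value theorem without such a condition is stated for deterministic hybrid games in \cite{SD}, under an Isaacs condition on the continuous controls alone. Example \ref{ex:rps} below shows that, with the strategies used here, some hypothesis involving the regimes is unavoidable.

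Explicit solutions for one player are given in \cite{LP,PVZ}. El Asri and Paka treat games driven by geometric Brownian motion, with two regimes in \cite{EP2} and three in \cite{EP3}. They sort their cases by a matrix $K$, where $K_{ij}x^\gamma$ is the payoff of staying forever in the regimes $(i,j)$. In the cases solved in \cite{EP3}, $K$ depends on one index and takes at most two values. No loop condition is imposed there, and play stops after at most one switch. This suggests that the structure of the payoffs can do the work usually assigned to the costs. We determine when it can.

Let $A_{ij}(x,p,P)$ be the Hamiltonian of the pair $(i,j)$. We say that the \emph{two-regime Isaacs condition} holds if every $2\times2$ submatrix of $A(x,p,P)$ has a saddle point, for all $(x,p,P)$. We assume Lipschitz coefficients, a growth bound, and constant positive costs with the strict triangle inequality. The dimension is arbitrary, and the volatility may be controlled and degenerate. Our main results are as follows.

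\begin{itemize}
\item The condition is necessary and sufficient for the game to have a value for all costs and all regime-independent additions to the profit. It is also necessary and sufficient for the value of all these games to have no jumps as the costs cross a free loop (Theorem \ref{th:iff}).
\item If the condition holds up to an error $g$, the upper and lower values differ by at most $3g/r$, however many regimes there are (Theorem \ref{th:gap}).
\item In the model of \cite{EP3} with common volatility, the condition says that every $2\times2$ submatrix of $K$ has a saddle point. For all such $K$ we give an equilibrium with boundedly many switches and a finite recursion for the value, with no prior knowledge of the switching regions. For every other $K$ with distinct entries, the same switching rules produce unboundedly many switches for some costs (Theorem \ref{th:gbm}).
\item With regime-dependent volatility, $K$ decides whether a value exists for all costs when each player has two regimes. It no longer does so with three (Theorem \ref{th:23}).
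\end{itemize}

The $2\times2$ condition comes from Shapley \cite{S}, who showed that it forces a matrix to have a saddle point. Boros, Elbassioni, Gurvich, Makino and Oudalov \cite{B} proved that it excludes strict improvement cycles, as Kukushkin had conjectured. Lemma \ref{lem:matrix} is a quantitative form of their theorem, with a constant independent of the size of the matrix. Our comparison argument follows a maximum from regime to regime, as in \cite{IK,EM}. The additional step is to make all the regimes visited share one gradient and one Hessian, so that a failure of comparison produces an improvement cycle in a single matrix.

Section 2 sets up the game and proves the matrix lemma. Section 3 studies the quasi-variational inequalities, and Section 4 the existence of the value. Section 5 treats geometric Brownian motion, and Section 6 compares two regimes with three.

\section{Problem formulation and Assumptions}

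\subsection{Problem formulation}

Let $W$ be a Brownian motion on its canonical space, with the completed natural filtration $(\mathcal F_t)$. The regimes of Players I and II form the sets $\D_1=\{0,\dots,d_1-1\}$ and $\D_2=\{0,\dots,d_2-1\}$. We put $\D=\D_1\times\D_2$ and assume $d:=\min(d_1,d_2)\ge2$.

A \emph{control} of Player I consists of stopping times $\tau_1\le\tau_2\le\cdots$ in $[0,\infty]$ with $\E\sum_m e^{-r\tau_m}<\infty$, and of $\mathcal F_{\tau_m}$-measurable regimes $\xi_m$, with $\xi_m\ne\xi_{m-1}$ when $\tau_m<\infty$. Here $r>0$, and $\xi_0$ is the initial regime. We write $\mu$ for the control and $\mu_t$ for the regime after all switches made up to time $t$. A control $\nu=(\rho_m,\eta_m)$ of Player II is defined likewise. With $I_t=(\mu_t,\nu_t)$, the state in $\R^n$ follows
\[
dX_t=b_{I_t}(X_t)\,dt+\sigma_{I_t}(X_t)\,dW_t,\qquad X_0=x,\quad I_{0-}=s\in\D .
\]
Player I maximizes, and Player II minimizes,
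\[
J_s(x,\mu,\nu)=\E\Big[\int_0^\infty e^{-rt}f_{I_t}(X_t)\,dt-\sum_m e^{-r\tau_m}c_{\xi_{m-1}\xi_m}+\sum_m e^{-r\rho_m}\chi_{\eta_{m-1}\eta_m}\Big].
\]
Let $\cL_s$ be the generator in the pair $s$. The \emph{Hamiltonian matrix} $A(\zeta)$ at $\zeta=(x,p,P)$, with $p\in\R^n$ and $P$ a symmetric matrix, has entries
\[
A_s(x,p,P)=\tfrac12\operatorname{Tr}\big(\sigma_s\sigma_s^*(x)P\big)+b_s(x)\cdot p+f_s(x),\qquad s\in\D .
\]

\subsection{Assumptions}

The following assumptions hold throughout.

\smallskip\noindent\textbf{[H1]} The functions $b_s$ and $\sigma_s$ are Lipschitz.

\smallskip\noindent\textbf{[H2]} The functions $f_s$ are continuous. There are $r_0\in[0,r)$, $\theta\in(0,1)$ and a $C^2$ function $\psi\ge1$, tending to infinity at infinity, such that $\cL_s\psi\le r_0\psi$ and $|f_s|\le C_f\Psi$ for all $s$, where $\Psi=\psi^\theta$.

\smallskip\noindent\textbf{[H3]} We have $c_{ii}=0$, $c_{ik}>0$ for $k\ne i$, and $c_{ik}<c_{il}+c_{lk}$ for $l\ne i,k$. The same holds for $\chi$.

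\smallskip
``All costs'' will always mean all costs satisfying [H3]. Under any controls, $e^{-r_0t}\psi(X_t)$ and $e^{-r_0t}\Psi(X_t)$ are supermartingales. In particular $J$ is finite, and the variables $e^{-r\tau}\Psi(X_\tau)$ are bounded in $L^{1/\theta}$ over all controls and stopping times $\tau$. Such discounted terms are taken to be zero on $\{\tau=\infty\}$.

\subsection{Preliminary Results}

\subsubsection{Upper and lower values}

A \emph{strategy} $\vartheta$ of Player I maps controls of Player II to controls of Player I without anticipation: if two controls make the same switches up to a stopping time, so do their images. Strategies $\varrho$ of Player II are defined symmetrically. The Elliott--Kalton values, used in \cite{EM,EP3}, are
\[
\VI_s(x)=\sup_\vartheta\inf_\nu J_s(x,\vartheta(\nu),\nu),\qquad
\VII_s(x)=\inf_\varrho\sup_\mu J_s(x,\mu,\varrho(\mu)).
\]
A \emph{grid strategy} acts only at the times $m\delta$, for some $\delta>0$, and chooses its regime as a Borel function of $(X_{m\delta},I_{m\delta-})$. The \emph{lower value} $V^-$ and the \emph{upper value} $V^+$ are defined as $\VI$ and $\VII$, respectively, but with grid strategies only. The game \emph{has a value} if $V^-=V^+$.

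\begin{lem}\label{lem:sandwich}
Both $\VI$ and $\VII$ lie in $[V^-,V^+]$.
\end{lem}

\begin{proof}
Clearly $V^-\le\VI$. Let $\vartheta$ be a strategy and $\varrho$ a grid strategy. The switches of $\varrho$ up to time $m\delta$ determine its control on $[0,(m+1)\delta)$. They therefore determine the answer of $\vartheta$ on that interval, and then the next switch of $\varrho$. By induction there are controls with $\mu=\vartheta(\nu)$ and $\nu=\varrho(\mu)$. Hence $\VI\le V^+$. The argument for $\VII$ is symmetric.
\end{proof}

Our existence results give $V^-=V^+$ and our counterexamples give $\VI\ne\VII$, so they apply to both notions of value.

\subsubsection{Loops in a matrix}

For a real matrix $A$ indexed by $\D$, set
\[
\gap A=\max_{i,k,j,l}\big[\min(A_{ij},A_{kl})-\max(A_{il},A_{kj})\big]\ge0 .
\]
This is the largest difference between min--max and max--min over the $2\times2$ submatrices. It vanishes exactly when each of them has a saddle point. Note that $\gap(-A)=\gap A$.

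A \emph{loop} of length $N$ is an $N$-periodic path
\[
\cdots\to(i_p,j_p)\to(i_{p+1},j_p)\to(i_{p+1},j_{p+1})\to\cdots
\]
Write $a_{pq}=A_{i_pj_q}$. The \emph{lows} of the loop are $L_p=a_{pp}$, its \emph{highs} are $U_p=a_{p+1,p}$, and its \emph{margin} in $A$ is $\min_p[U_p-\max(L_p,L_{p+1})]$.

The loop is \emph{free} if its $2N$ pairs are distinct and $\sum_{p=1}^N c_{i_pi_{p+1}}=\sum_{p=1}^N\chi_{j_pj_{p+1}}$. The costs having a free loop lie in finitely many hyperplanes.

\begin{lem}\label{lem:matrix}
Every loop has margin at most $\min(d-1,3)\gap A$.
\end{lem}

\begin{proof}
Fix $g>\gap A$. It suffices to prove the bound with $g$ in place of $\gap A$.

\step{Step 1. Stretches that cross a fixed band.}
Let $h>\lambda+2g$. Suppose that $L_p\le\lambda$ for $p_0\le p\le p_1$ and $U_p\ge h$ for $p_0\le p<p_1$. We claim that, for $p,q\in[p_0,p_1]$,
\begin{equation}\label{eq:band}
a_{pq}\le\lambda+g\quad\text{if }p\le q,\qquad a_{pq}\ge h-g\quad\text{if }p>q .
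\end{equation}
We use induction on $|p-q-\frac12|$. The cases $p=q$ and $p=q+1$ are given. If $p<q$, then
\[
\min(a_{pq},a_{qp})\le\max(L_p,L_q)+g\le\lambda+g,
\]
while $a_{qp}\ge h-g>\lambda+g$ by induction. If $p\ge q+2$, then
\[
\max(a_{pq},a_{q+1,p-1})\ge\min(U_{p-1},U_q)-g\ge h-g,
\]
while $a_{q+1,p-1}\le\lambda+g<h-g$ by induction. This proves \eqref{eq:band}.

In particular, a loop cannot have all its lows at most $\lambda$ and all its highs at least $h$. Otherwise \eqref{eq:band} would give $L_0=a_{N0}\ge h-g>\lambda$.

\step{Step 2. The constant $3$.}
Suppose that a loop has margin $e>3g$. Say that a loop has property $\Pi(h)$ if, for all $p$,
\[
U_p\ge h\qquad\text{and}\qquad L_p+e\le\max\{h+g,\ \min(U_{p-1},U_p)\}.
\]
The given loop has $\Pi(h)$ for $h=\min_pU_p$.

Take a loop with $\Pi(h)$, and call a high \emph{small} if it is less than $h+g$. A low next to a small high is at most $\lambda:=h+g-e$, and $h>\lambda+2g$. By Step 1, not all highs are small. For each maximal run of small highs $U_p,\dots,U_{q-1}$, replace the path from $(i_p,j_p)$ to $(i_q,j_q)$ by the single pair $(i_p,j_q)$. This pair lies in the row of the preceding high and in the column of the following one, so the result is a loop.

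By \eqref{eq:band}, each new low satisfies $a_{pq}+e\le h+2g$. The other lows keep their neighbours. Hence the new loop has $\Pi(h+g)$, and its highs are among the old ones. Iterating gives arbitrarily large entries of $A$, which is impossible.

\step{Step 3. Case where $d\le3$.}
Take a shortest loop with margin at least $e>0$. If two of its steps lie in the same row, or in the same column, exchanging their endpoints splits it into two shorter loops. The two new differences between a high and a low have the same sum as the old ones, so one of these loops has margin at least $e$. Therefore $N\le d$.

A loop of length $1$ has margin $0$, and one of length $2$ has margin at most $g$. Let $N=3$ and $e>g$, and let $U_1$ be the smallest high. Since $a_{21}=U_1>\max(L_1,L_2)+g$, we have
\[
a_{12}\le\max(L_1,L_2)+g\le U_1-e+g.
\]
The loop of length $2$ with lows $a_{12},L_3$ and highs $U_2,U_3$ has margin at least $e-g$. Thus $e\le2g$.
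\end{proof}

\section{System of quasi-variational inequalities}

A \emph{move} $s\to s'$ of Player I changes the first coordinate of $s$, and a move of Player II changes the second. Let $Q$ be the set of $y\in\R^\D$ such that
\[
y_{ij}\ge y_{kj}-c_{ik}\quad(k\ne i),\qquad y_{ij}\le y_{il}+\chi_{jl}\quad(l\ne j).
\]
The move $(i,j)\to(k,j)$, or $(i,j)\to(i,l)$, is \emph{tight} for $y$ if the corresponding inequality is an equality. The strict triangle inequality gives the following fact for $y\in Q$:
\begin{equation}\label{eq:T}
\text{if $s\to s'$ is tight, then no move of the same player from $s'$ is tight.}
\end{equation}
The system associated with the game is
\begin{equation}\label{eq:qvi}
\max\Big\{\min\big[rv_s-\cL_sv_s-f_s,\ v_s-M_s[v]\big],\ v_s-N_s[v]\Big\}=0,
\end{equation}
where $M_{ij}[v]=\max_{k\ne i}(v_{kj}-c_{ik})$ and $N_{ij}[v]=\min_{l\ne j}(v_{il}+\chi_{jl})$. For $Q$-valued functions the order of max and min is irrelevant, and the viscosity inequalities take the following form. We write $J^{2,\pm}$ for the superjets and subjets \cite{CIL}.

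\begin{defi}
A \emph{subsolution} is a function $u:\R^n\to Q$ with upper semicontinuous components and $|u|\le C\Psi$, such that $ru_s(x)\le A_s(x,p,P)$ whenever $(p,P)\in J^{2,+}u_s(x)$ and no move of Player I from $s$ is tight for $u(x)$.

A \emph{supersolution} is a function $w:\R^n\to Q$ with lower semicontinuous components and $|w|\le C\Psi$, such that $rw_s(x)\ge A_s(x,p,P)$ whenever $(p,P)\in J^{2,-}w_s(x)$ and no move of Player II from $s$ is tight for $w(x)$.

A \emph{solution} is a function that is both.
\end{defi}

\begin{rem}\label{rem:stab}
The usual stability property holds \cite[Section 6]{CIL}. Consider solutions on open sets increasing to $\R^n$, with a common bound $C\Psi$, for costs converging to a limit that satisfies [H3]. Their upper and lower relaxed limits are a subsolution and a supersolution for the limiting costs. Indeed, a move of Player I that is not tight for the upper limit is eventually not tight at the approximating maximum points, and symmetrically for Player II.
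\end{rem}

The next lemma says that a player who has to switch can do so by a better reply in the Hamiltonian matrix. For one player this observation is standard; compare \cite{PVZ}.

\begin{lem}\label{lem:reply}
Let $u$ be a subsolution, $(p,P)\in J^{2,+}u_s(x)$ and $\zeta=(x,p,P)$. If $ru_s(x)>A_s(\zeta)$, then some move $s\to s'$ of Player I is tight for $u(x)$ and satisfies $ru_{s'}(x)\le A_{s'}(\zeta)$. In particular $A_{s'}(\zeta)>A_s(\zeta)$. The same holds for supersolutions, subjets and Player II, with all inequalities reversed.
\end{lem}

\begin{proof}
By definition there is a tight move $s\to s'$, say of cost $c>0$. We have $u_{s'}\le u_s+c$ everywhere, with equality at $x$. Hence $(p,P)\in J^{2,+}u_{s'}(x)$. By \eqref{eq:T}, the differential inequality applies to $u_{s'}$ at $x$.
\end{proof}

\begin{pro}\label{pro:comp}
Let $u$ be a subsolution and $w$ a supersolution, with $\sup_{s,x}(u_s-w_s)(x)>\kappa>0$. Then there are a point $\zeta$ and a free loop whose margin in $A(\zeta)$ exceeds $r\kappa$. Moreover, $\sup_x(u_s-w_s)(x)>0$ for every pair $s$ on this loop.
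\end{pro}

\begin{proof}
Replace $u$ by $u-\lambda\psi$ and $w$ by $w+\lambda\psi$, with $\lambda>0$ small. The new functions are $Q$-valued and, by [H2], satisfy the same differential inequalities. So Lemma \ref{lem:reply} still applies to them. Now $u_s\to-\infty$ and $w_s\to+\infty$ at infinity, and $\bar\kappa:=\max_{s,x}(u_s-w_s)(x)>\kappa$.

We use Alexandrov's theorem, Jensen's lemma and the properties of sup-convolutions, all from \cite[Appendix]{CIL}.

\step{Step 1. Tight moves preserve derivatives almost everywhere.}
For $0<\eps<1$, set
\[
u^\eps_s(x)=\sup_z\Big\{u_s(z)-\frac{|x-z|^2}{2\eps}\Big\},\qquad
w^\eps_s(y)=\inf_z\Big\{w_s(z)+\frac{|y-z|^2}{2\eps}\Big\}.
\]
Both functions are $Q$-valued, $u^\eps$ is semiconvex and $w^\eps$ is semiconcave. At almost every $x$, each $u^\eps_s$ has a second-order Taylor expansion, with gradient $p_s$ and Hessian $P_s$. The supremum is then attained at $z_s=x+\eps p_s$, and $(p_s,P_s)\in J^{2,+}u_s(z_s)$. Put $\zeta_s=(z_s,p_s,P_s)$.

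Fix a move $s\to s'$ of either player. The difference $u^\eps_s-u^\eps_{s'}$ is constant on the set where this move is tight, and almost every point of that set is a density point. A polynomial of degree at most two that is $o(|h|^2)$ along a set of density one at $h=0$ is zero. Hence there is a set $E$ of full measure such that, for $x\in E$,
\begin{equation}\label{eq:jets}
s\to s'\text{ tight for }u^\eps(x)\quad\Longrightarrow\quad \zeta_{s'}=\zeta_s\ \text{ and }\ s\to s'\text{ is tight for }u(z_s).
\end{equation}
In the same way, for $y$ in a set $\tilde E$ of full measure, $w^\eps$ gives points $\tilde\zeta_s=(\tilde z_s,\tilde p_s,\tilde P_s)$ with $(\tilde p_s,\tilde P_s)\in J^{2,-}w_s(\tilde z_s)$, and the analogue of \eqref{eq:jets} holds.

\step{Step 2. Choice of a near-maximum.}
The function
\[
\Phi(x,y)=\max_s\big[u^\eps_s(x)-w^\eps_s(y)\big]-\frac{|x-y|^2}{2\eps}
\]
is semiconvex, and attains a maximum, at least $\bar\kappa$, at some point $\hat a\in\R^{2n}$. Consider the points within distance $\eps'$ of $\hat a$ at which $\Phi-\eps|\cdot-\hat a|^2$, plus some linear function of slope at most $\eps'$, has a local maximum. By Jensen's lemma they form a set of positive measure. Taking $\eps'\le\eps$ small, we find such a point $(x,y)\in E\times\tilde E$ with $\Phi(x,y)\ge\bar\kappa-\eps$.

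Let $\Sigma$ be the set of pairs $s$ attaining the maximum in $\Phi(x,y)$. For $s\in\Sigma$, the first and second order conditions show that $p_s$ and $\tilde p_s$ are within $3\eps$ of $(x-y)/\eps$, and that
\begin{equation}\label{eq:hess}
P_s\alpha\cdot\alpha-\tilde P_s\beta\cdot\beta\le\frac{|\alpha-\beta|^2}{\eps}+2\eps(|\alpha|^2+|\beta|^2),\qquad\alpha,\beta\in\R^n .
\end{equation}
We also have
\[
u_s(z_s)-w_s(\tilde z_s)-\frac{|z_s-x|^2+|x-y|^2+|y-\tilde z_s|^2}{2\eps}\ge\bar\kappa-\eps .
\]
As $\eps\to0$, the points $z_s,\tilde z_s$ therefore stay in a compact set, and $|z_s-\tilde z_s|\to0$. By semicontinuity the fraction tends to zero, and for small $\eps$ every $s\in\Sigma$ satisfies $\max(u_s-w_s)=\bar\kappa$.

Apply \eqref{eq:hess} to the columns of $\sigma_s(z_s)$ and $\sigma_s(\tilde z_s)$. With [H1], this gives
\[
A_s(\zeta_s)-A_s(\tilde\zeta_s)\le C\Big(\frac{|z_s-\tilde z_s|^2+|x-y|^2}{\eps}+\eps\Big)+|f_s(z_s)-f_s(\tilde z_s)|,
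\]
and the right-hand side tends to zero. Define
\[
H_s=ru_s(z_s)-A_s(\zeta_s),\qquad\tilde H_s=rw_s(\tilde z_s)-A_s(\tilde\zeta_s),
\]
and fix $\eps$ so small that
\begin{equation}\label{eq:res}
H_s-\tilde H_s>r\kappa\qquad\text{for all }s\in\Sigma .
\end{equation}

\step{Step 3. Construction of the loop.}
Let $s\in\Sigma$ with $H_s>0$. Lemma \ref{lem:reply} gives a move $s\to s'$ of Player I, of cost $c$, that is tight for $u(z_s)$ and has $ru_{s'}(z_s)\le A_{s'}(\zeta_s)$. Then
\[
u^\eps_{s'}(x)\ge u_{s'}(z_s)-\frac{|x-z_s|^2}{2\eps}=u^\eps_s(x)+c,
\]
so the move is tight for $u^\eps(x)$. Since $w^\eps_{s'}(y)\le w^\eps_s(y)+c$ and $s\in\Sigma$, it follows that $s'\in\Sigma$ and that the move is also tight for $w^\eps(y)$. By \eqref{eq:jets}, $\zeta_{s'}=\zeta_s$, and so $H_{s'}\le0$.

Now let $s\in\Sigma$ with $H_s\le0$. Then $\tilde H_s<0$ by \eqref{eq:res}. The symmetric argument gives a move $s\to s'$ of Player II, tight for both $w^\eps(y)$ and $u^\eps(x)$, with $s'\in\Sigma$ and $\tilde H_{s'}\ge0$. Again $\zeta_{s'}=\zeta_s$, and $H_{s'}>r\kappa$ by \eqref{eq:res}.

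Alternate these two steps until a pair repeats. We obtain a loop through distinct pairs of $\Sigma$, all with the same point $\zeta=(z,p,P)$. Its moves are tight for $u(z)$, and summing these equalities shows that it is free. For a low pair $s$ and an adjacent high pair $s'$, we have $H_s>r\kappa$, $H_{s'}\le0$ and $u_{s'}(z)>u_s(z)$. Hence
\[
A_{s'}(\zeta)-A_s(\zeta)=r\big(u_{s'}(z)-u_s(z)\big)+H_s-H_{s'}>r\kappa. \qedhere
\]
\end{proof}

We next connect the system with the game. The method combines the time discretization of Fleming and Souganidis \cite{FS} with the relaxed limits of Barles and Souganidis \cite{BS}.

\begin{pro}\label{pro:scheme}
There are a supersolution $w$ and a subsolution $u$ such that
\[
-C_0\Psi\le w\le V^-\le V^+\le u\le C_0\Psi,\qquad C_0=C_f/(r-r_0).
\]
\end{pro}

\begin{proof}
By symmetry it suffices to construct $w$.

\step{Step 1. A guarantee for Player I.}
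For $\delta>0$ and continuous $v=O(\Psi)$, let
\[
(T_\delta v)_{ij}(x)=\inf_\nu\E\Big[\int_0^\delta e^{-rt}f_{i\nu_t}(X_t)\,dt+\sum_{\rho_m<\delta}e^{-r\rho_m}\chi_{\eta_{m-1}\eta_m}+e^{-r\delta}v_{i\nu_{\delta-}}(X_\delta)\Big],
\]
where Player I stays in $i$ and Player II starts from $j$. Put
\[
(G_\delta v)_{ij}=\max_{k\in\D_1}\big[(T_\delta v)_{kj}-c_{ik}\big].
\]
By [H1] and uniform integrability, the expectations are equicontinuous in $x$ over all controls. So $G_\delta v$ is continuous. In the norm $\sup|v|/\Psi$, the map $G_\delta$ is a contraction with factor $e^{-(r-r_0)\delta}$, and it preserves the ball of radius $C_0$. Let $w^\delta$ be its fixed point. It is $Q$-valued, by the triangle inequality for $c$ and because Player II may switch at time $0$.

Let Player I choose a maximizing $k$ at each time $m\delta$. Conditionally on $\mathcal F_{m\delta}$, the shifted control of Player II is again a control \cite{FS,CTT}. Hence the payoff accumulated before $m\delta$, plus $e^{-rm\delta}w^\delta_{I_{m\delta-}}(X_{m\delta})$, is a submartingale in $m$. Letting $m\to\infty$ gives $w^\delta\le V^-$. Define
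\[
w_s(x)=\liminf_{\delta\to0,\ y\to x}w^\delta_s(y).
\]
This function is lower semicontinuous and $Q$-valued, and $-C_0\Psi\le w\le V^-$.

\step{Step 2. The supersolution property.}
Suppose that it fails at $s=(i,j)$ and $\bar x$. Then no move of Player II from $s$ is tight for $w(\bar x)$, and some $\phi\in C^2_c$ touches $w_s$ strictly from below near $\bar x$, with $(\cL_s\phi+f_s-r\phi)(\bar x)>0$.

Set $\phi_j=\phi$ and $\phi_l=\phi-\chi_{jl}+\alpha$ for $l\ne j$. For small $\alpha>0$, [H3] gives
\[
\phi_{l'}+\chi_{ll'}-\phi_l\ge\alpha\qquad(l\ne l').
\]
We may also choose $\alpha$ and a closed ball $B$ centred at $\bar x$ so that, on $B$ and for small $\delta$,
\[
\cL_s\phi+f_s-r\phi\ge2\alpha,\qquad w^\delta_{il}\ge\phi_l+\alpha\quad(l\ne j).
\]
Along a sequence $\delta\to0$, the minimum of $w^\delta_s-\phi$ on $B$ tends to zero and is attained at points $x_\delta\to\bar x$. Add this minimum to every $\phi_l$. Then $w^\delta_{il}\ge\phi_l$ on $B$ for all $l$, with equality for $l=j$ at $x_\delta$.

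Start $X$ at $x_\delta$. Uniformly over the controls, it leaves $B$ before time $\delta$ with probability $O(\delta^q)$ for every $q$. By H\"older's inequality, this event contributes $o(\delta)$ to any term bounded by $C\Psi(X_t)$, $t\le\delta$. Let $n_\delta$ be the number of switches before $\delta$. Since $w^\delta\ge T_\delta w^\delta$, It\^o's formula yields
\[
0\ge\inf_\nu\E\Big[\int_0^\delta e^{-rt}\big(\cL_{i\nu_t}\phi_{\nu_t}+f_{i\nu_t}-r\phi_{\nu_t}\big)(X_t)\,dt+\alpha e^{-r\delta}n_\delta\Big]-o(\delta).
\]
If $X$ stays in $B$, the bracket is at least $\alpha\delta/2$ when $n_\delta=0$, and at least $\alpha e^{-r\delta}-C\delta$ otherwise. Thus $0\ge\alpha\delta/2-o(\delta)$, a contradiction.
\end{proof}

\section{Existence of the Value}

Set $g=\sup_\zeta\gap A(\zeta)\in[0,\infty]$. The two-regime Isaacs condition is the equality $g=0$.

\begin{theo}\label{th:gap}
Under [H1]--[H3], for all $s\in\D$ and $x\in\R^n$,
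\[
0\le V^+_s(x)-V^-_s(x)\le\min(d-1,3)\,\frac gr .
\]
If $g=0$, or if there is no free loop, the game has a value $V$. This value is continuous and is the unique $Q$-valued solution of \eqref{eq:qvi} of growth $O(\Psi)$.
\end{theo}

\begin{proof}
By Proposition \ref{pro:comp} and Lemma \ref{lem:matrix}, any subsolution $u$ and supersolution $w$ satisfy $u-w\le\min(d-1,3)g/r$. They satisfy $u\le w$ if there is no free loop. Apply this to the functions of Proposition \ref{pro:scheme}. When $u\le w$, all four functions there coincide, and their common value is a continuous solution. The same comparison gives uniqueness.
\end{proof}

The case without free loops is essentially known \cite{TH,EM}, and is included for later use.

\begin{rem}
We have $g=0$ whenever each of $b_{ij}$, $\sigma_{ij}\sigma^*_{ij}$ and $f_{ij}$ is a sum of a term depending on $i$ and a term depending on $j$. This covers all the configurations of \cite{EP3}. The condition is wider than separation, since it depends only on the order of the entries of each $A(\zeta)$. By scaling $(p,P)$, finiteness of $g$ forces the differential part of $A$ to have zero gap.
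\end{rem}

\begin{ex}\label{ex:rps}
Take regime-independent dynamics and let every move cost $\eps$. For $d\ge3$, let $f_{ij}\in\{0,1,2\}$ be the residue of $i-j$ modulo $3$. Since $f_{ij}+f_{kl}\equiv f_{il}+f_{kj}\pmod 3$, no $2\times2$ submatrix has gap $2$, and $g=1$.

Player I can answer every switch at once so as to keep $f=2$. Each answer is paid for by the switch that caused it, so $\VI\ge2/r-\eps$. Likewise $\VII\le\eps$. Hence the constant $2$ is optimal for $d=3$, and for $d\ge4$ the best constant lies in $[2,3]$. Residues modulo $2$ show that $1$ is optimal for $d=2$.
\end{ex}

In particular, \cite[Proposition 3.1]{EP3}, which quotes the value theorem of \cite{EM} without its loop condition, needs an additional hypothesis. The next theorem shows that the two-regime Isaacs condition is the weakest one that is independent of the costs and of the common part of the profit.

\begin{theo}\label{th:iff}
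Assume [H1] and [H2]. Consider the games with profits $f_s+f_0$, where $f_0=O(\Psi)$ is continuous and does not depend on $s$. The following are equivalent.
\begin{enumerate}
\item[(a)] Every $2\times2$ submatrix of $A(\zeta)$ has a saddle point, for every $\zeta$.
\item[(b)] $V^-=V^+$ for all $f_0$ and all costs.
\item[(c)] $\VI=\VII$ for all $f_0$ and all costs.
\item[(d)] For all $f_0$, $s$ and $x$, the value $V_s(x)$, as a function of the costs without free loops, extends continuously to all costs.
\end{enumerate}
\end{theo}

\begin{proof}
\textbf{Step 1. Consequences of (a).}
Adding $f_0$ does not change $g$. So (a) implies (b) by Theorem \ref{th:gap}, and (b) implies (c) by Lemma \ref{lem:sandwich}. Under (a), Remark \ref{rem:stab} and comparison show that $V$ is continuous in the costs, which gives (d).

Next, the costs $((1\pm\delta)c,\chi)$ have no free loop for small $\delta>0$. Since $J$ is monotone in $c$, the values for these two costs enclose both $\VI$ and $\VII$ for $(c,\chi)$. Hence (d) implies (c). It remains to show that (c) fails when (a) does.

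\step{Step 2. Choice of the data.}
Suppose, after relabelling, that the submatrix on $\{0,1\}^2$ has no saddle point at $(\bar x,p,P)$. Take $\phi\in C^2_c$ with derivatives $(p,P)$ at $\bar x$, and set
\[
a_s=\cL_s\phi+f_s,\qquad a^+=\min_{j\le1}\max_{i\le1}a_{ij},\qquad a^-=\max_{i\le1}\min_{j\le1}a_{ij}.
\]
Then $a^+\ge a^-$, strictly at $\bar x$. Put $f_0=r\phi-\frac12(a^++a^-)$, and start from $\bar x$ and $(0,0)$. By It\^o's formula, the expected running profit under any controls is
\begin{equation}\label{eq:run}
\phi(\bar x)+\E\int_0^\infty e^{-rt}\big(a_{I_t}-\tfrac12(a^++a^-)\big)(X_t)\,dt .
\end{equation}
The process stays near $\bar x$ for a short time with a probability bounded below over all controls. Therefore
\[
\beta:=\inf_{\mu,\nu}\E\int_0^\infty e^{-rt}\tfrac12(a^+-a^-)(X_t)\,dt>0 .
\]
For both players, let the moves between $0$ and $1$ cost $\eps$, and all other moves cost $\Lambda>\eps$. Then [H3] holds. For every constant $C$, all controls and all stopping times $\tau$,
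\begin{equation}\label{eq:far}
\E\big[e^{-r\tau}(C\Psi(X_\tau)-\Lambda)^+\big]\le\psi(\bar x)\sup_{y\ge1}\frac{(Cy^\theta-\Lambda)^+}{y}=:\omega(\Lambda),
\end{equation}
and $\omega(\Lambda)\to0$ as $\Lambda\to\infty$.

\step{Step 3. The advantage of answering.}
Fix $T,\delta>0$, and let $\tau$ be the first time at which Player II switches to a regime outside $\{0,1\}$. For $t<T\wedge\tau$, Player I uses the smallest $i\in\{0,1\}$ that maximizes $a_{i\nu_t}(X_{\delta\lfloor t/\delta\rfloor})$. From $T\wedge\tau$ on he does not switch. Before that time,
\[
a_{I_t}(X_t)\ge a^+(X_t)-2\max_s\big|a_s(X_t)-a_s(X_{\delta\lfloor t/\delta\rfloor})\big| .
\]
By continuity and uniform integrability, the expected integral of the last term over $[0,T]$ is at most some $\omega_T(\delta)$, independent of the controls, that tends to zero with $\delta$. After $T\wedge\tau$ we use $|a_s-a^+|\le C\Psi$.

Each switch of Player I off the grid answers a switch of Player II of the same cost, and Player II pays $\Lambda$ at $\tau$. From \eqref{eq:run} and \eqref{eq:far} we obtain
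\[
\VI_{00}(\bar x)\ge\phi(\bar x)+\beta-Ce^{-(r-r_0)T}-\omega_T(\delta)-\omega(\Lambda)-\eps(1+T/\delta).
\]
Symmetrically, $\VII_{00}(\bar x)$ is at most $\phi(\bar x)-\beta$ plus the same errors. Choosing $T$, $\delta$, $\Lambda$ and $\eps$ in this order gives $\VI_{00}(\bar x)>\VII_{00}(\bar x)$.
\end{proof}

\section{Explicit Solution of the Switching Problem}

We now take the model of \cite{EP3}, with any number of regimes:
\[
dX_t=b_{I_t}X_t\,dt+\sigma_{I_t}X_t\,dW_t,\qquad f_s(x)=|x|^\gamma,
\]
where $b_s$ and $\sigma_s>0$ are constants, $0<\gamma<1$ and $r>\max_sb_s$. Assumption [H2] holds with $\theta=\gamma$ and $\psi=C+\sqrt{1+x^2}$ for large $C$. Initial prices are positive. Let $m_s^-<0$ and $m_s^+>1$ be the roots of $\frac12\sigma_s^2m(m-1)+b_sm=r$, and put
\[
K_s=\frac1{r-b_s\gamma+\frac12\sigma_s^2\gamma(1-\gamma)} .
\]
For any constant $k$, any controls and any stopping time $\tau$, It\^o's formula gives
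\begin{equation}\label{eq:K}
\E\Big[\int_0^\tau e^{-rt}X_t^\gamma\,dt+ke^{-r\tau}X_\tau^\gamma\Big]=kx^\gamma+\E\int_0^\tau e^{-rt}\Big(1-\frac k{K_{I_t}}\Big)X_t^\gamma\,dt .
\end{equation}

\subsection{Switching regions}

Call a move \emph{improving} if it belongs to Player I and strictly increases $K$, or belongs to Player II and strictly decreases $K$. When the value $V$ exists, let $S^\xi_s$ be the set of $x>0$ at which some improving move of Player I from $s$ is tight for $V(x)$. Define $S^\eta_s$ likewise for Player II.

The \emph{rule} of Player I is to make such a move as soon as the current pair $s$ and the price satisfy $X_t\in S^\xi_s$, and to make no other switch. The rule of Player II is symmetric. If both rules call for a switch, a fixed priority decides who moves first, and the rules are then applied to the new pair.

\subsection{Auxiliary functionals}

Let $M^*_s$ and $N^*_s$ be defined as $M_s[V]$ and $N_s[V]$, but over improving moves only. Given $x>0$, let Player I choose thresholds $0\le x_1\le x\le x_2\le\infty$, and Player II thresholds $0\le y_1\le x\le y_2\le\infty$. A player with no improving move from $s$ must choose $0$ and $\infty$. Put $z_1=\max(x_1,y_1)$, $z_2=\min(x_2,y_2)$, and
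\[
\pi(z)=\begin{cases}M_s^*(z)-K_sz^\gamma&\text{if }z\in\{x_1,x_2\},\\ N^*_s(z)-K_sz^\gamma&\text{otherwise,}\end{cases}
\qquad
R_s(x;z,z')=\frac{(x/z')^{m_s^+}-(x/z')^{m_s^-}}{(z/z')^{m_s^+}-(z/z')^{m_s^-}} .
\]
Thus $R_s(x;z,z')$ is the expected discount factor for reaching $z$ before $z'$. It is understood as a limit when $z'\in\{0,\infty\}$. Finally, set
\[
F_s(x;x_1,x_2,y_1,y_2)=\pi(z_1)R_s(x;z_1,z_2)+\pi(z_2)R_s(x;z_2,z_1).
\]
A term with $\pi(0)$ or $\pi(\infty)$ is omitted, and $F_s=\pi(x)$ if $x\in\{z_1,z_2\}$.

\begin{theo}[Case of a common volatility]\label{th:gbm}
Assume that $\sigma_s$ does not depend on $s$.
\begin{enumerate}
\item[(i)] The game has a value for all costs if and only if $\gap K=0$.
\item[(ii)] If $\gap K=0$, or if there is no free loop, each rule is an optimal strategy: $J\ge V$ whenever Player I follows his rule, and $J\le V$ whenever Player II follows his.
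\item[(iii)] If $\gap K=0$, the improving moves form an acyclic graph. When both players follow their rules, the payoff is $V$ and there are at most $d_1d_2-1$ switches. Moreover,
\begin{equation}\label{eq:rec}
V_s(x)=K_sx^\gamma+\max_{x_1,x_2}\ \min_{y_1,y_2}F_s(x;x_1,x_2,y_1,y_2).
\end{equation}
The right-hand side involves only the successors of $s$ in the graph, so this formula determines $V$ in $d_1d_2$ steps.
\item[(iv)] If $\gap K>0$ and the entries of $K$ are distinct, there are costs without free loops and an initial position with the following property. When both players follow their rules, for every $N$ at least $N$ switches occur with positive probability.
\end{enumerate}
\end{theo}

\begin{proof}
\textbf{Step 1. Proof of (i).}
We have $\gap A(x,p,P)=|xp|\gap(b_s)$, and $K_s$ is a strictly increasing function of $b_s$. So $\gap K=0$ implies $g=0$, and Theorem \ref{th:gap} applies.

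Conversely, suppose after relabelling that $k'=\min(K_{00},K_{11})$ exceeds $k''=\max(K_{01},K_{10})$. Use the costs $\eps,\Lambda$ from the proof of Theorem \ref{th:iff}. Player I can keep $\mu=\nu$, and Player II can keep $\nu=1-\mu$, in each case until the opponent leaves $\{0,1\}$, making no switch afterwards. For fixed $x$, \eqref{eq:K} and \eqref{eq:far} give
\[
\VI_{00}(x)\ge k'x^\gamma-\omega(\Lambda),\qquad\VII_{00}(x)\le k''x^\gamma+\eps+\omega(\Lambda).
\]
These differ for small $\eps$ and large $\Lambda$. This half of the argument does not use the common volatility.

\step{Step 2. Proof of (ii).}
The operator $G_\delta$ preserves functions that are nondecreasing on $(0,\infty)$, because $X$ is linear in $x$. Since $w^\delta\le V=w$, we have $w^\delta\to V$. So each $V_s$ is nondecreasing there, and its superjets and subjets have $p\ge0$.

For $x>0$ we have $A_{s'}(\zeta)-A_s(\zeta)=(b_{s'}-b_s)xp$. The move supplied by Lemma \ref{lem:reply} is therefore improving. Consequently, in the viscosity sense on $(0,\infty)$,
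\begin{equation}\label{eq:lin}
rV_s-\cL_sV_s-x^\gamma\le0\ \text{ off }S_s^\xi,\qquad rV_s-\cL_sV_s-x^\gamma\ge0\ \text{ off }S^\eta_s .
\end{equation}
The first inequality says that $x^{-m_s^-}(V_s-K_sx^\gamma)$ is a convex function of $x^{m_s^+-m_s^-}$ on each component of the complement of $S_s^\xi$. This is the usual change of variable for one-dimensional stopping games \cite{EV}. By the It\^o--Tanaka formula and uniform integrability, while the pair is $s$, the process
\begin{equation}\label{eq:mart}
e^{-rt}V_s(X_t)+\int_0^te^{-rt'}X_{t'}^\gamma\,dt'
\end{equation}
is a submartingale until $X$ reaches $S^\xi_s$. Similarly, it is a supermartingale until $X$ reaches $S^\eta_s$.

If Player I follows his rule, he switches at most $d_1-1$ times before the first switch of Player II or between two consecutive ones. So the rule produces a control, and it does not anticipate. Consider $e^{-rt}V_{I_t}(X_t)$ plus the payoff accumulated up to $t$. His own switches leave this process unchanged, and those of Player II cannot decrease it, since $V$ is $Q$-valued. Between switches it is a submartingale. Letting $t\to\infty$ gives $J\ge V$. The argument for Player II is symmetric.

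\step{Step 3. Proof of (iii).}
In a cycle of improving moves, merge consecutive moves of the same player. The result is a loop with positive margin in $K$, which contradicts Lemma \ref{lem:matrix}. So play under the two rules visits no pair twice, and its payoff is $V$ by Step 2.

The quantity $K_sx^\gamma+F_s$ is the expected profit in the pair $s$ until $X$ leaves $(z_1,z_2)$, plus a discounted terminal payment. That payment is $M_s^*$ at a threshold of Player I and $N_s^*$ otherwise.

Let $(x_1,x_2)$ be the component of $(0,\infty)\setminus S_s^\xi$ containing $x$, with $x_1=x_2=x$ if $x\in S^\xi_s$. Since $M^*_s=V_s$ on $S^\xi_s$ and $N_s^*\ge V_s$, the terminal payment is at least $V_s$. The submartingale property of \eqref{eq:mart} gives $K_sx^\gamma+F_s\ge V_s(x)$ for all $y_1,y_2$. The corresponding choice for Player II gives the reverse inequality for all $x_1,x_2$, since $M_s^*\le V_s$. This proves \eqref{eq:rec}.

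\step{Step 4. Proof of (iv).}
Relabel so that $K_{11}>K_{00}>\max(K_{01},K_{10})$. First consider the game on $\{0,1\}^2$ with $c_{01}=c_{10}=1$, $\chi_{01}=\eps<1$ and $\chi_{10}=2$. It has no free loop; let $v$ be its value. We claim that, for small $\eps$, no $v_s$ is identically $K_sx^\gamma$.

Player II can stay in column $0$, so $v_{00}\le K_{00}x^\gamma$. If Player I copies him, the net transfers alternate between $\eps-1$ and $1$, and their discounted sum is at least $-1$. So $v_{00}\ge K_{00}x^\gamma-1$. The components of $v$ differ by bounded amounts, which proves the claim for $s\ne(0,0)$.

Player II can also move to column $1$ and stay there. By \eqref{eq:K}, with $X$ in the pair $(0,1)$,
\[
v_{00}(x)\le\eps+K_{01}x^\gamma+\sup_\tau\E\big[e^{-r\tau}\big((K_{11}-K_{01})X_\tau^\gamma-1\big)\big]\le\eps+K_{01}x^\gamma+Cx^{m^+_{01}},
\]
where $C$ does not depend on $\eps$. For a small $x$, and then a small $\eps$, this is less than $K_{00}x^\gamma$. The claim follows.

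Now give all other moves the cost $\Lambda$, and perturb all costs by less than $1/\Lambda$ so that [H3] holds and there is no free loop. The value $V^\Lambda$ is bounded by $C_0\Psi$. So on each compact set, for large $\Lambda$, no move out of $\{0,1\}^2$ is tight. By Remark \ref{rem:stab} and comparison, $V^\Lambda_s\to v_s$ locally uniformly for $s\in\{0,1\}^2$.

There is a compact interval $B\subset(0,\infty)$ that meets $S^\xi_s\cup S^\eta_s$ for all four pairs $s$ and all large $\Lambda$. Otherwise, by \eqref{eq:lin}, some $v_s$ would solve the linear equation on all of $(0,\infty)$. Its growth bound would then force $v_s=K_sx^\gamma$, contrary to the claim.

Fix a large $\Lambda$, and start with $x\in B$ and $s\in\{0,1\}^2$. Since the volatility is positive, with positive probability the next switch occurs at a price in $B$. It then leads to another pair in $\{0,1\}^2$. Iterating proves (iv).
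\end{proof}

\begin{rem}
For three regimes, a saddle point of the whole matrix is not enough. If the drifts are ordered like the entries of
\[
\begin{pmatrix}2&0&1\\0&2&1\\1&1&1\end{pmatrix},
\]
then every $A(\zeta)$ has a saddle point at $(2,2)$, so the classical Isaacs condition holds. By Theorem \ref{th:gbm}(i), the game has no value for some costs.
\end{rem}

\section{Two Regimes versus Three}

We keep the model of Section 5, and let the volatility depend on the regimes.

\begin{theo}[Case of regime-dependent volatility]\label{th:23}
\leavevmode
\begin{enumerate}
\item[(i)] If $d_1=d_2=2$, the game has a value for all costs if and only if $K$ has a saddle point.
\item[(ii)] If $d_1=d_2=3$, there are two models with the same matrix $K$, depending only on the regime of Player I, such that the first has a value for all costs and the second does not.
\end{enumerate}
\end{theo}

\begin{proof}
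\textbf{Step 1. Two regimes.}
Necessity was shown in Step 1 of the proof of Theorem \ref{th:gbm}. Let $s^*=(i^*,j^*)$ be a saddle point of $K$. By \eqref{eq:K}, the operator $G_\delta$ preserves the set of $v$ such that $v_{i^*j}\ge K_{s^*}|x|^\gamma$ for both $j$. Hence the functions of Proposition \ref{pro:scheme} satisfy $w_{s^*}\ge K_{s^*}|x|^\gamma$ and, symmetrically, $u_{s^*}\le K_{s^*}|x|^\gamma$.

A free loop passes through all four pairs, including $s^*$. The last assertion of Proposition \ref{pro:comp} therefore forces $u\le w$.

\step{Step 2. Three regimes.}
Take $r=1$ and $\gamma=\frac12$, and consider three types of coefficients:
\[
\begin{array}{c|cccc}
&b&\sigma^2&K&m^+\\\hline
\text{fast}&1/3&4/3&1&3/2\\
\text{slow}&1/6&2/3&1&2\\
\text{top}&5/6&2/3&3/2&
\end{array}
\]
In both models, row $2$ is of top type. In the first, all other pairs are slow, and Theorem \ref{th:gbm}(i) gives a value for all costs.

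In the second, a pair $(i,j)$ with $i\le1$ is fast if $i=\min(j,1)$, and slow otherwise. Let the moves of Player I into and out of regime $2$ cost $1$, and let all other moves of either player cost $1/100$. Start from $x=1$ and $(0,0)$.

Player I can keep the pair fast, at no net cost, until $X$ reaches $9$, and then move to regime $2$ for good. By \eqref{eq:K},
\[
\VI_{00}(1)\ge1+\big(\tfrac12\sqrt9-1\big)\,9^{-3/2}=1+\frac1{54}.
\]
Player II can keep the pair slow, at a net cost of at most $1/100$, until the first time $\tau$ at which Player I moves to regime $2$. He makes no switch afterwards. We have $\frac12\sqrt y-1\le\frac{27}{4096}y^2$ for all $y>0$, and $e^{-t}X_t^2$ is a martingale up to $\tau$. Hence
\[
\VII_{00}(1)\le1+\frac{27}{4096}+\frac1{100}<1+\frac1{54}. \qedhere
\]
\end{proof}

The matrix $K$ in this example has the pattern of \cite[Theorem 4.4]{EP3}. That paper also assumes that equal entries of $K$ have equal exponents $m^\pm$. The example shows that this assumption cannot be removed.

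\section{Conclusion}

Under [H1]--[H3], the existence of a value for all costs and all common profits is decided by the two-regime submatrices of the Hamiltonian. Their duality gaps bound that of the whole game, with a constant independent of the number of regimes. For geometric Brownian motion with common volatility, the same condition bounds the number of switches and reduces the game to a finite sequence of threshold problems.

Two questions remain open. For four or more regimes we know only that the best constant in Theorem \ref{th:gap} lies between $2$ and $3$. Our arguments also use that the costs are positive and constant, and we have not treated signed or state-dependent costs.

\end{document}
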